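# A Short Proof That Old Messages as Keys Achieve Shannon Capacity in a Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secrecy over a wiretap channel normally costs rate. Shah and Sharma showed that the cost disappears when only the messages of a fixed number of recent slots have to be protected, since older messages can then serve as keys. Their theorem concerns independent uniform messages on a degraded discrete memoryless channel with positive secrecy capacity, and it applies after an initial period. We give a short proof for their coding scheme. Given all the ciphertexts, the messages in the key buffer are known shifts of distinct wiretap-coded messages. One entropy inequality then bounds the leakage, uniformly in time and with a constant that cannot be improved in general. Strong secrecy follows when the wiretap code is strongly secure. Finally, we give a variant with a finite buffer whose error bound is also uniform in time.

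**Index Terms:** Wiretap channel, secret key buffer, one-time pad, strong secrecy.

## 1. Introduction

A signal broadcast by a transmitter (Alice) reaches an eavesdropper (Eve) as well as the intended receiver (Bob). Wyner [1] showed that channel noise can hide a message from Eve when her channel is degraded, and Csiszár and Körner [2] treated general channels. The price is that the secrecy capacity $R_s$ is usually smaller than the capacity $C$ of Bob's channel.

Several works avoid this price by protecting parts of the data separately. In [3] and [4], independent messages share a codeword and each supplies randomness that hides the others. In [5], one message is a one-time pad for another on a broadcast channel with receiver side information. In [6], time is slotted and the messages of each slot are the key for the next.

Shah and Sharma [7], [8] added a first in first out (FIFO) key buffer to the scheme of [6]. Their main theorem [8, Theorem 3.1] states that the rate can approach $C$ while the messages of the last $N_1+1$ slots remain jointly secret from everything Eve has received, for any fixed $N_1$. The proof splits these messages into a wiretap-coded part and an encrypted part. Each part has its own lemma, proved through a series of chain rule expansions, independence relations and Markov chains [8, (22)–(43)]. The case $N_1=1$ is referred to [6]. The multiple access version [9] uses the same split.

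In this paper we prove the theorem by a change of variables. We give Eve all the ciphertexts and trace each message back, key by key, to a message that was wiretap coded. Messages still in the buffer lead back to different slots. Hence Eve faces independent uses of the wiretap code, and their leakages add. The argument treats both kinds of message and all $N_1\ge0$ at once. It needs no estimate of the secrecy of intermediate keys.

The coding scheme and the capacity statement are due to Shah and Sharma. The independence of a key and its ciphertext, for a uniform message, is the one-time pad property [10] with key and message exchanged. It is used block by block in, e.g., [11]. Revealing extra information to Eve is also a standard device. Our contribution is to apply these two ideas to the whole transmission in one step. The only coding theorems we import are the single-block ones that define the scheme. We do not treat the fading extensions in [8].

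The paper is organised as follows. Section 2 describes the model and the scheme, and Section 3 proves the theorem. Section 4 gives the finite buffer variant, and Section 5 concludes. The one lemma we need is proved in the Appendix.

A word on notation. Capital letters with a bar denote the data of a whole slot, $\oplus$ is bitwise XOR, and information is measured in bits.

## 2. Channel Model and Problem Statement

The channel $p(y,z|x)$ is memoryless and degraded, with finite alphabets. We assume
$$R_s=\max_{p(x)}\,[I(X;Y)-I(X;Z)]>0,$$
and write $C=\max_{p(x)}I(X;Y)$. A slot consists of $M+1$ minislots of $n$ channel uses each.

Alice has a stream of independent messages, each uniform on $\{0,1\}^\ell$. Let $\overline W_k$ be the list of messages sent in slot $k$, and let $\overline X_k,\overline Y_k,\overline Z_k$ be the input and the outputs in that slot. The input $\overline X_k$ depends only on $\overline W_1,\dots,\overline W_k$ and Alice's private randomness. Bob estimates $\overline W_k$ from $\overline Y_1,\dots,\overline Y_k$, with error probability $P_e^{(n)}(k)$. For an integer $N_1\geq0$, the leakage in slot $k$ is
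$$\Lambda_k=I(\overline W_{k-N_1},\dots,\overline W_k;\ \overline Z_1,\dots,\overline Z_k),$$
where $\overline W_t$ is empty for $t\le0$.

**Definition 2.1.** A rate $R$ is *achievable* if for every $N_1\ge0$ there are $M$, $k_0$ and schemes indexed by $n$ with the following property. In each slot $k\ge k_0$, as $n\to\infty$, the number of message bits per channel use has limit inferior at least $R$, while $P_e^{(n)}(k)\to0$ and $\Lambda_k/n\to0$. The secrecy is *strong* if $\Lambda_k\to0$.

To describe the scheme of [8], fix $M\ge1$ and $0<r<R_s$, and put
$$\ell=\lfloor nr\rfloor,\qquad L=\lfloor MC/R_s\rfloor,\qquad M_1=L+1.$$
Taking $r<R_s$ makes explicit the usual back-off from capacity. We do not need $C/R_s$ to be an integer. The scheme is built from two standard codes.

* **Wiretap code** [1]. Since $r<R_s$, there are codes of length $n$, with stochastic encoders, for a uniform $\ell$-bit message $U$, whose error probability $\epsilon_n$ and leakage $\eta_n=I(U;Z^n)$ satisfy $\epsilon_n\to0$ and $\eta_n/n\to0$. They can also be chosen so that $\eta_n\to0$ [12].
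* **Channel code** [13]. Since $Lr<MC$, for each $1\le j\le L$ there are codes of length $nM$ for $j\ell$ uniform bits, with error probability at most $\delta_n$, where $\delta_n\to0$.

### A. Encoder

The key buffer is initially empty. Slot $k$ carries $\min(k,M_1)$ messages. The first of them, which we call $U_k$, is sent in the first minislot with the wiretap code, using fresh randomness.

For every other message $W$ of the slot, Alice removes the oldest message $K$ from the buffer and forms the ciphertext $W\oplus K$. She sends these ciphertexts in the remaining $M$ minislots with the channel code. If there are none, she sends a fixed sequence. At the end of the slot she appends all its messages to the buffer.

Each slot thus adds one more message than it removes. Therefore
$$\text{after slot } k \text{ the buffer holds exactly the } k \text{ most recent messages.}\tag{1}$$
Slot $k+1$ needs at most $k$ keys, so the buffer never runs short.

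### B. Decoder

Bob decodes $U_k$ and the ciphertexts with the two decoders. He keeps a buffer of his own estimates under the same rule, and XORs each decoded ciphertext with the corresponding key.

## 3. Capacity of the Wiretap Channel with a Key Buffer

**Theorem 3.1.** *In the model of Section 2, for every $N_1\ge0$ and every $k\ge(N_1+1)M_1$, the scheme satisfies*
$$\Lambda_k\le(N_1+1)M_1\,\eta_n\tag{2}$$
*and $P_e^{(n)}(k)\le k(\epsilon_n+\delta_n)$. For suitable $M$ and $r$ it achieves any given rate below $C$, with strong secrecy if $\eta_n\to0$. No rate above $C$ is achievable. Thus the secrecy capacity of the scheme, in the sense of Definition 2.1, is $C$.*

*Proof.* **Secrecy.** The last $N_1+1$ slots carry at most $(N_1+1)M_1\le k$ messages. By (1), they are all still in the buffer, so none has been used as a key. Lemma 1(ii) in the Appendix shows that $s$ such messages leak at most $s\eta_n$ bits. This gives (2).

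**Reliability.** By Lemma 1(i), both codes always receive uniform inputs. Bob is correct in slot $k$ if both decoders succeed in slots $1,\dots,k$. The union bound gives the stated estimate.

**Rate.** In each slot $k\ge M_1$ the rate tends to
$$\frac{M_1r}{M+1}>\frac{M}{M+1}\cdot\frac{r}{R_s}\cdot C.$$
The right side approaches $C$ as $M\to\infty$ and $r\uparrow R_s$.

**Converse.** In any scheme, $\overline W_k$ is independent of $(\overline Y_1,\dots,\overline Y_{k-1})$. If it consists of $b$ bits, then Fano's inequality and memorylessness give
$$(1-P_e^{(n)}(k))\,b-1\le I(\overline W_k;\overline Y_k\mid\overline Y_1,\dots,\overline Y_{k-1})\le I(\overline X_k;\overline Y_k)\le n(M+1)C.$$
Hence no rate above $C$ is achievable. $\square$

The estimate displayed in [8, (8)] is $\Lambda_k/n\le(2N_1+1)\epsilon$. For any $\epsilon>0$, it follows from (2), simultaneously for all $k\ge(N_1+1)M_1$, once $n$ is so large that $M_1\eta_n\le n\epsilon$.

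The constant in (2) cannot be lowered for general component codes. Let each channel input be a pair of bits, of which Bob sees both and Eve sees the first. Then $C=2$, $R_s=1$ and $L=2M$. Take $n\ge2$ with $\ell\ge1$, and use the following codes, filling unused positions with zeros.

* The wiretap encoder puts the first message bit in a position Eve sees, and the other bits in positions she does not see. Thus $\eta_n=1$.
* The channel encoder sends the ciphertexts uncoded, with the first bit of each in a position Eve sees. There is room because $L\le nM$ and $L\ell\le2nM$.

Bob makes no errors. By running his decoder on first bits only, Eve learns the first bit of every message. For $k\ge(N_1+1)M_1$ each of the last $N_1+1$ slots carries $M_1$ messages, so (2) is an equality. In particular, the condition $\eta_n\le n\epsilon$ used in [8] does not by itself imply the estimate displayed there. This changes how large $n$ must be, but not the theorem.

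## 4. Finite Key Buffer with No Restarts

The error bound of Theorem 3.1 grows with $k$, as does the one in [8], where periodic restarts are suggested. A restart, however, repeats the initial period, in which (2) is not guaranteed. A different choice of keys avoids the difficulty. This section is not needed for Theorem 3.1.

Fix $N_1\ge0$ and put $d=N_1+1$. Let slot $k$ carry the messages $W_{k,0},\dots,W_{k,i_k}$, where
$$i_k=\min\bigl(L,\lfloor(k-1)/d\rfloor\bigr).$$
Send $U_k=W_{k,0}$ with the wiretap code. For $1\le i\le i_k$, encrypt $W_{k,i}$ with the key $W_{k-d,i-1}$. This key exists because $i_{k-d}\ge i_k-1$.

**Proposition 4.1.** *In the model of Section 2, this scheme sends $M_1$ messages in every slot $k>Ld$ and needs to store at most $Ld$ messages between slots. For the chosen $N_1$ and every $k\ge1$,*
$$\Lambda_k\le(N_1+1)M_1\eta_n,\qquad P_e^{(n)}(k)\le M_1(\epsilon_n+\delta_n).$$

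*Proof.* We have $i_k=L$ for $k>Ld$. A message $W_{t,i}$ is used as a key at most once, in slot $t+d$, and only if $i<L$. This gives the storage bound. It also shows that no message of slots $k-N_1,\dots,k$ has been a key by the end of slot $k$, so Lemma 1(ii) bounds the leakage.

Bob's estimate of $W_{k,i}$ depends only on the decoder outputs in slots $k,k-d,\dots,k-id$. Thus at most $L+1=M_1$ slots affect his estimate of $\overline W_k$. Lemma 1(i) and the union bound finish the proof. $\square$

## 5. Conclusions

We have reproved the theorem of Shah and Sharma for the degraded discrete memoryless wiretap channel with $R_s>0$. The proof rests on the fact that each encryption hands the secrecy of one wiretap-coded message from the key to a single new message. Hence the leakage bound depends on how many messages are protected, and not on how long the system has run. Limiting the number of such handovers makes the error bound independent of time as well.

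## Appendix: Proof of the Lemma

The lemma holds whenever the assignment of keys is fixed in advance, each key is an earlier message, and no message is a key twice. This covers the schemes of Sections 2 and 4.

**Lemma 1.** *Consider slots $1,\dots,k$, and let $E$ be the list of their ciphertexts.*

*(i) The messages $U_1,\dots,U_k$ and the entries of $E$ are mutually independent and uniform.*

*(ii) Let $S$ be a list of $s$ distinct messages sent in these slots and not used as keys in them. Then $I(S;\overline Z_1,\dots,\overline Z_k)\le s\eta_n$.*

*Proof.* Link each encrypted message to its key. Since no message is a key twice, the messages fall into $k$ disjoint chains, the $j$th starting at $U_j$. An encrypted message is the XOR of its key and its ciphertext. Hence
$$\text{each message in chain } j \text{ equals } U_j\oplus(\text{a function of }E).\tag{3}$$

(i) The list $(U_1,\dots,U_k,E)$ has one $\ell$-bit entry per message, and by (3) it determines all the messages. The map from the messages to this list is therefore a bijection, and so it preserves the uniform distribution.

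(ii) Every message of a chain except the last has been used as a key. So the messages of $S$ lie in $s$ different chains, whose indices form a set $J$.

Let $V_j$ be Eve's output in the first minislot of slot $j$. Let $T$ consist of $E$ and Eve's outputs in all the other minislots of slots $1,\dots,k$. The inputs in those minislots depend only on $E$. By (i), the fresh encoder randomness and memorylessness,
$$(U_1,V_1),\ \dots,\ (U_k,V_k),\ T\quad\text{are mutually independent.}\tag{4}$$
Writing $V=(V_1,\dots,V_k)$, we obtain
$$H(S\mid\overline Z_1,\dots,\overline Z_k)\ \ge\ H(S\mid V,T)\ \overset{(3)}{=}\ H\bigl((U_j)_{j\in J}\mid V,T\bigr)\ \overset{(4)}{=}\ \sum_{j\in J}H(U_j\mid V_j)\ =\ s(\ell-\eta_n).$$
Subtracting from $H(S)=s\ell$ proves (ii). $\square$
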